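# A SHORT PROOF OF VELDHORST'S THEOREM ON CONSECUTIVE ONES MATRIX AUGMENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veldhorst proved that no on-line column insertion algorithm approximates the CONSECUTIVE ONES MATRIX AUGMENTATION problem within a constant factor, where the cost is the number of stored elements. We prove his theorem in full by two direct counts, with no case analysis. The proof removes a hypothesis from the original statement and gives an error factor greater than $(\sqrt n-1)/15$ on $n\times(n+1)$ matrices, for infinitely many $n$. The factor remains unbounded if each insertion may also move $o(n)$ columns freely, or alternatively move every column by $o(n)$ places.

**Key words.** consecutive ones property, sparse matrices, on-line algorithms, approximation algorithms, lower bounds

A sparse matrix can be stored by keeping, for each row, only the stretch from its first to its last nonzero element. The space needed depends on the order of the columns. A natural way to look for a good order is to take the columns one at a time and insert each somewhere among its predecessors. The main theorem of Veldhorst [6] shows that every such method can miss the optimum by an arbitrarily large factor, however much time it spends on each insertion.

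This paper gives a shorter proof. In § 1 we define the storage problem and recall its background. In § 2 we define the algorithms, state Veldhorst's theorem and compare the two arguments. The proof is in § 3 and uses no earlier result. In § 4 we apply it to algorithms that may partly rearrange the columns already placed.

## 1. Consecutive ones and storage.

All matrices and sequences have their elements in $\{0,1\}$. The *distance* between two columns of a matrix is the absolute difference of their positions.

DEFINITION 1.1 (cf. [6]). The *span* of a row is the number of positions from its first one to its last one, both included; a zero row has span 0. For a matrix $A$, $store(A)$ is the sum of the spans of its rows, and $optstore(A)$ is the minimum of $store(B)$ over all column permutations $B$ of $A$.

Thus $optstore(A)$ equals the number of ones of $A$ exactly when $A$ has the consecutive ones property for rows (cf. [3]). Tucker [5] characterized this property by forbidden submatrices, and Booth and Lueker [2] showed how to test it in linear time. The CONSECUTIVE ONES MATRIX AUGMENTATION problem asks whether $optstore(A)$ exceeds the number of ones by at most a given integer. It is NP-complete (cf. [1]). An exact algorithm and heuristics can be found in [4].

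DEFINITION 1.2 (cf. [6]). A matrix is *clean* if its rows are distinct, its columns are distinct and nonzero, and every row has at least two ones and at least one zero.

## 2. On-line column insertion.

By an *algorithm* we mean any rule $X$ that assigns to every matrix $A$ a column permutation $X(A)$ of $A$. We write $A$ **concat** $u$ for $A$ with the sequence $u$ appended as a last column.

DEFINITION 2.1 (cf. [6]). $X$ is a *$c$-approximation algorithm* if there is an $N_0$ such that $store(X(A))\le c\cdot optstore(A)$ whenever $A$ has at least $N_0$ rows and at least $N_0$ columns.

DEFINITION 2.2 (cf. [6]). An *insertion matrix for $u$ in $B$* is obtained by adding $u$ to $B$ as a column in any position, keeping the order of the other columns. $X$ is an *on-line column insertion algorithm* if, for all $A$ and $u$, $X(A \textbf{ concat } u)$ is an insertion matrix for $u$ in $X(A)$.

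Veldhorst's theorem [6, Theorem 3.1] is the following statement.

> (V) Given $N\in\mathbf N$ and $c\ge1$, some clean square matrix $A$ of order at least $N$ has this property. Every column permutation $B$ of $A$ with $store(B)\le c\cdot optstore(A)$ admits a sequence $u_B$ such that all insertion matrices $C$ for $u_B$ in $B$ satisfy $store(C)>c\cdot optstore(A \textbf{ concat } u_B)$.

His proof is the only earlier one known to us. It takes $A$ to be block diagonal with large blocks, each a cyclic matrix from Tucker's list, and puts the ones of $u_B$ in the rows of two blocks that lie far apart in $B$. Two such blocks need not exist, because $B$ can interleave the blocks. Most of the work goes into showing that $B$ is then expensive already. This takes an estimate for the cost of a scattered block, three cases, and a system of inequalities between the block size, the number of blocks and an auxiliary function.

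We keep Veldhorst's plan of a block diagonal matrix followed by a column that links distant parts of $B$. Our matrix is his with the smallest block size; it also occurs in the proof of [6, Proposition 2.5]. The new step is the choice of $u_B$. We link the *first $s$ and the last $s$ columns of $B$*, whichever blocks they belong to. These columns are far apart for every $B$, so interleaving does not matter. Since the blocks have only three columns, all the blocks involved can be gathered near $u_B$ in another order.

## 3. The main theorem.

THEOREM 3.1. *Let $s$ be a positive multiple of $3$ and let $n=s^2$. There is a clean $n\times n$ matrix $A$ such that every column permutation $B$ of $A$ admits a sequence $u_B$ of length $n$ with*

$$\frac{store(C)}{optstore(A \textbf{ concat } u_B)}>\frac{s-1}{15}$$

*for all insertion matrices $C$ for $u_B$ in $B$.*

Any such $s\ge\max(N,\,15c+1)$ gives (V), even without its hypothesis on $store(B)$.

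*Proof.* Let $A$ be block diagonal with $n/3$ blocks equal to

$$\begin{pmatrix}1&1&0\\0&1&1\\1&0&1\end{pmatrix}.$$

Its rows are distinct, its columns are distinct, and each row and column has exactly two ones, so $A$ is clean. We name columns by their index in $A$, wherever they are moved. Thus row $a$ always has a one in column $a$.

Let $B$ list the columns in the order $j_1,\dots,j_n$. Put

$$S=\{j_1,\dots,j_s\}\cup\{j_{n-s+1},\dots,j_n\},$$

and let $u_B$ have its ones exactly in the $2s$ rows with index in $S$.

*Claim* 1. Every insertion matrix $C$ for $u_B$ in $B$ has $store(C)\ge s(n-s)$.

*Proof of Claim* 1. Split $S$ into the $s$ pairs $\{j_i,\,j_{i+n-s}\}$, $1\le i\le s$. For $a\in S$, row $a$ has ones in column $a$ and in column $u_B$, so its span is at least the distance between these columns. By the triangle inequality, each pair $\{a,b\}$ satisfies, in $C$,

$$\text{span of row }a+\text{span of row }b\ \ge\ \text{distance between columns }a\text{ and }b. \tag{1}$$

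This distance is $n-s$ in $B$, and an insertion cannot decrease it. Summing over the $s$ pairs proves the claim.

*Claim* 2. $optstore(A \textbf{ concat } u_B)<3n+12s^2$.

*Proof of Claim* 2. Keep the three columns of each block together. Place $u_B$ first, then the at most $2s$ blocks that contain a row of $S$, then the other blocks. A row in $S$ now has all its ones in the first $6s+1$ positions. Any other row has a zero in $u_B$, so its span is at most 3. The total is at most

$$2s(6s+1)+3(n-2s)<3n+12s^2,$$

which proves the claim.

Since $n=s^2$, the two bounds are $(s-1)n$ and $15n$. The theorem follows. □

The consequences drawn in [6, Theorem 3.2 and Corollaries 3.3 and 3.4] are contained in the next statement.

COROLLARY 3.2. *Let $N\in\mathbf N$ and $c\ge1$.*

(i) *There is a square matrix $A$ of order at least $N$ such that every on-line column insertion algorithm $X$ has $store(X(D))>c\cdot optstore(D)$ for some matrix $D=A \textbf{ concat } u$.*

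(ii) *If $X$ is a $c$-approximation algorithm and $Y$ is any algorithm, then there are a square matrix $A$ of order at least $N$ and a sequence $u$ such that $X(A \textbf{ concat } u)$ is not an insertion matrix for $u$ in $Y(A)$.*

(iii) *No on-line column insertion algorithm is a $c$-approximation algorithm.*

*Proof.* Take $A$ from Theorem 3.1 with $s\ge\max(N,\,15c+1)$. For (i), let $B=X(A)$ and $u=u_B$. For (ii), require also that $s\ge N_0$, with $N_0$ as in Definition 2.1, and let $B=Y(A)$ and $u=u_B$. Then $X(A \textbf{ concat } u)$ is within a factor $c$ of the optimum, and no insertion matrix for $u$ in $B$ is. Part (iii) follows from (ii) with $Y=X$. □

## 4. Extension to algorithms with mixers.

In [6, § 4] the main theorem is extended in two directions. The first concerns preprocessing and matrices without small separators, and is not treated here. The second lets an algorithm disturb the old order at each insertion, in one of two ways.

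DEFINITION 4.1 (cf. [6]). Let $B$ have $n$ columns, let $B'$ be a column permutation of $B$, and let $C$ be an insertion matrix for $u$ in $B'$. We call $C$

(i) a *$t$-mix1 insertion matrix for $u$ in $B$* if, apart from at most $t$ exceptional columns, the columns have the same relative order in $B'$ as in $B$;

(ii) a *$t$-mix2 insertion matrix for $u$ in $B$* if the positions of each column in $B$ and $B'$ differ by at most $t$.

Veldhorst excludes a constant error factor when $t\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. The construction of § 3 does so whenever $t=o(n)$.

THEOREM 4.1. *Let $n$ be a positive multiple of $3$ and let $t$ be an integer with $\sqrt n\le t\le n/8$. There is a clean $n\times n$ matrix $A$ such that every column permutation $B$ of $A$ admits a sequence $u_B$ with*

$$\frac{store(C)}{optstore(A \textbf{ concat } u_B)}>\frac{n}{102\,t}$$

*for all $t$-mix1 and all $t$-mix2 insertion matrices $C$ for $u_B$ in $B$.*

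*Proof.* Define $A$, $u_B$ and the pairs as in § 3, now with $s=2t$. Inequality (1) holds in every column order, and the proofs of (1) and Claim 2 need only $3\mid n$ and $2s\le n$. In particular,

$$optstore(A \textbf{ concat } u_B)<3n+48t^2\le51t^2.$$

The two columns of each of the $2t$ pairs are at distance $n-2t$ in $B$. For mix1, at least $t$ pairs contain no exceptional column. All but at most $t$ of the columns between such a pair remain between them, so their distance in $C$ is at least $n-3t$. For mix2, every pair is at distance at least $n-4t$ in $C$.

In both cases at least $t$ pairs are at distance at least $n/2$. Hence (1) gives $store(C)\ge tn/2$, and the theorem follows. □

COROLLARY 4.2. *Let $g:\mathbf N\to\mathbf N$ satisfy $g(n)=o(n)$, and let $X$ and $Y$ be algorithms, possibly equal. Suppose that for every $n$, every matrix $A$ with $n$ columns and every $u$, $X(A \textbf{ concat } u)$ is a $g(n)$-mix1 or a $g(n)$-mix2 insertion matrix for $u$ in $Y(A)$. Then $X$ is not a $c$-approximation algorithm for any $c$.*

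*Proof.* For large multiples $n$ of 3, apply Theorem 4.1 with $t=\max(g(n),\lceil\sqrt n\,\rceil)$ and $B=Y(A)$. The error factor of $X$ on $A$ **concat** $u_B$ exceeds $n/(102t)$, which tends to infinity. □

## REFERENCES

[1] K. S. BOOTH, *PQ-tree algorithms*, Ph.D. thesis, Univ. California, Berkeley, 1975.

[2] K. S. BOOTH AND G. S. LUEKER, *Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms*, J. Comput. System Sci., 13 (1976), pp. 335–379.

[3] D. R. FULKERSON AND O. A. GROSS, *Incidence matrices and interval graphs*, Pacific J. Math., 15 (1965), pp. 835–855.

[4] C. A. GLASS AND N. V. SHAKHLEVICH, *Minimising the number of gap-zeros in binary matrices*, European J. Oper. Res., 229 (2013), no. 1.

[5] A. TUCKER, *A structure theorem for the consecutive 1's property*, J. Combin. Theory Ser. B, 12 (1972), pp. 153–162.

[6] M. VELDHORST, *Approximation of the consecutive ones matrix augmentation problem*, SIAM J. Comput., 14 (1985), pp. 709–729.
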